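# Lava is minimax among convex methods for sparse signals with a Gaussian dense part

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lava estimator fits the sum of a dense and a sparse vector, with a ridge penalty on the first and a lasso penalty on the second. We ask whether any other convex method does better when the dense part is isotropic Gaussian and the sparse part is an arbitrary $s$-sparse vector. In the Gaussian sequence model, lava with explicit penalty levels is exactly minimax, in every dimension, among all nonexpansive estimators. This class contains least squares with any convex penalty. In regression with i.i.d. standard Gaussian design, Gaussian noise and proportional dimensions, we find the asymptotic minimax error of convex methods in closed form. The lower bound covers every nonrandom quasiconvex loss and penalty, and every rule for balancing the two, with ties broken unfavorably. Lava attains the bound, even when the sparsity and the variances are unknown. The same results hold for group-sparse and low-rank parts. Without a dense part, they show that the lasso, the group lasso and nuclear norm penalization are minimax in the same senses.

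## 1. Introduction

Regularized estimators are usually designed for one kind of signal. The lasso is meant for a few large coefficients, and ridge regression for many small ones. Chernozhukov, Hansen and Liao (2017) considered signals that have both,
$$
\theta=\underbrace{\beta}_{\text{dense}}+\underbrace{\delta}_{\text{sparse}},
$$
and proposed the lava estimator $\widehat\theta_{\rm lava}=\widehat\beta+\widehat\delta$, where
$$
(\widehat\beta,\widehat\delta)\in\arg\min_{\beta,\delta}\Big\{\frac1n\|Y-X(\beta+\delta)\|^2+\lambda_2\|\beta\|^2+\lambda_1\|\delta\|_1\Big\}.\tag{1.1}
$$
Lava contains the lasso and ridge, so with ideal tuning it is at least as good as either. This does not say that its penalty is the right one. There are many other compromises between $\ell_1$ and $\ell_2$, such as bridge penalties, sorted $\ell_1$ norms and $k$-support norms. One could also change the loss, or learn a convex penalty from simulated signals.

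We show that none of these can lower the worst-case error in the two standard Gaussian models. Throughout, $\beta$ is a vector of i.i.d. centered Gaussian random effects. The vector $\delta$ is nonrandom and has at most $s$ nonzero entries, of unrestricted position, sign and size. The answers involve one number,
$$
d=\min_{\lambda\ge0}\big\{s(1+\lambda^2)+(p-s)\,\mathrm E(|G_1|-\lambda)_+^2\big\},\qquad G_1\sim N(0,1).\tag{1.2}
$$

Our first result concerns the sequence model with noise variance $\sigma^2$ and $\beta\sim N(0,\tau^2I_p)$. For every $p$ and $1\le s<p$, the minimax risk among all 1-Lipschitz estimators is exactly
$$
\sigma^2\,\frac{p\tau^2+d\sigma^2}{\tau^2+\sigma^2},
$$
and lava attains it. The form "ridge on one part, a homogeneous penalty on the other" is in fact sufficient for every cone of structured signals.

Our main result concerns regression with i.i.d. standard Gaussian design and $\beta\sim N(0,\tau^2I_p/n)$, where $p/n\to\kappa$ and $d/n\to\nu$. If $\nu<1$, lava has squared error at most $t_*^2-\sigma^2+o_P(1)$ uniformly in $\delta$, where $t_*>0$ solves
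$$
(1-\nu)\,t^4-\{\sigma^2+(\kappa-1)\tau^2\}\,t^2-\sigma^2\tau^2=0.\tag{1.3}
$$
No program that balances a fixed quasiconvex function of the residuals against a fixed quasiconvex function of the coefficients can guarantee a smaller error for all its solutions. This remains true if an oracle chooses the balance. If $\nu\ge1$, no such program has bounded worst-case error. We assume no separability, symmetry, smoothness or growth condition.

These results are an analogue, for penalties, of the minimax theorem of Huber (1964) for losses. Donoho and Montanari (2015) study Huber's problem in high dimensions. The scalar lava rule is the limited translation rule of Efron and Morris (1971), and scalar minimax problems of this kind are classical (Bickel, 1983). Ćevid, Bühlmann and Meinshausen (2020) obtain convergence rates for lava and related spectral transformations.

The two extreme cases of our formula are known as risks of particular estimators. For $\nu=0$ it is the ridge risk of Dicker (2016). For $\tau=0$ it is the noise sensitivity of the lasso found by Donoho, Maleki and Montanari (2011), which Thrampoulidis, Panahi and Hassibi (2015) obtain for general regularizers in the small-noise limit. Donoho, Johnstone and Montanari (2013), Donoho and Gavish (2014) and Oymak and Hassibi (2016) compute worst-case denoising risks for given regularizers.

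Less is known about optimization over the regularizer. Wang, Weng and Maleki (2022) compare the lasso with sorted $\ell_1$ penalties. Traonmilin, Gribonval and Vaiter (2024) show that the $\ell_1$ and nuclear norms are optimal for criteria of noiseless recovery based on restricted isometry constants. The closest work is Celentano and Montanari (2022). For a fixed prior, and under a width condition on the penalty, they bound the error of convexly penalized least squares from below in terms of the best convex denoiser in a sequence model. We follow their strategy of passing to a sequence model. What is new here is the exact solution of the minimax problem, the identification of the optimal penalty, and a lower bound that allows general losses and arbitrary tuning. The use of very large signals to expose the bias of convex estimators appears in Bellec (2018).

Section 2 treats the sequence model, Section 3 treats regression, and Section 4 discusses the scope of the results. The proofs are in the appendices.

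**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $G$ for a standard Gaussian vector in $\mathbb R^p$. The support function of a set $D$ is $H_D(u)=\sup_{v\in D}\langle u,v\rangle$. If $D$ is closed and convex, $\Pi_D$ is the projection onto it. The distance to the empty set is infinite.

## 2. The minimax convex estimator in a canonical model

### 2.1. Three kinds of sparse parts

The sparse part belongs to a cone $\mathcal S\subset\mathbb R^p$. We treat three cases together. Each has a norm $\Omega$, a set $\mathcal A\subset\mathcal S$ of "flat" signals, and a subspace $T_a$ for each $a\in\mathcal A$.

| $\mathcal S$ | $\Omega$ | $a\in\mathcal A$ | $T_a$ |
|---|---|---|---|
| at most $s$ nonzero entries | $\ell_1$ norm | $s$ entries $\pm1$, the rest zero | vectors on the support of $a$ |
| at most $s$ nonzero groups (disjoint, of equal size) | sum of the Euclidean norms of the groups | $s$ groups of norm one, the rest zero | vectors on those groups |
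| $p_1\times p_2$ matrices of rank at most $s$, with $p=p_1p_2$ | nuclear norm | $Q_1Q_2'$, where each $Q_i$ has $s$ orthonormal columns | matrices $Q_1B'+AQ_2'$ |

We assume that $s\ge1$ and that $s$ is smaller than $p$, the number of groups, or $\min(p_1,p_2)$, respectively. In every case, lava means the estimator with $\Omega(\delta)$ in place of $\|\delta\|_1$.

Let $\Omega^\circ$ be the dual norm. Write $u_T$ and $u_\perp$ for the projections of $u$ onto $T_a$ and $T_a^\perp$, and put $B_a=\{v\in T_a^\perp:\Omega^\circ(v)\le1\}$. Define
$$
d(\lambda)=\mathrm E\operatorname{dist}^2\big(G,\lambda(a+B_a)\big)=\dim T_a+s\lambda^2+\mathrm E\operatorname{dist}^2(G_\perp,\lambda B_a).\tag{2.1}
$$
By symmetry this does not depend on $a$. It is strictly convex on $[0,\infty)$, with $d(0)=p$ and negative slope at zero. We denote its minimizer by $\lambda_0>0$ and its minimum by $d$. In the first case $d$ is given by (1.2).

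### 2.2. A complete class theorem

We observe
$$
Z=\theta+\epsilon,\qquad\theta=\beta+\delta,\qquad\epsilon\sim N(0,\sigma^2I_p),\qquad\beta\sim N(0,\tau^2I_p),\tag{2.2}
$$
where $\epsilon$ and $\beta$ are independent, $\sigma>0$ and $\tau\ge0$. The risk $\mathrm R(\delta,\widehat\theta)=\mathrm E\|\widehat\theta(Z)-\theta\|^2$ averages over both. Put $k=\sigma^2/(\sigma^2+\tau^2)$.

An estimator is *nonexpansive* if it is a 1-Lipschitz function of $Z$. For every closed proper convex penalty, the minimizer of $\|Z-\vartheta\|^2+\mathrm{pen}(\vartheta)$ is nonexpansive. So are averages and compositions of such estimators.

For a nonempty closed convex set $D$, let $\widehat\theta_D=\widehat\beta+\widehat\delta$ be the generalized lava estimator obtained by minimizing
$$
\|Z-\beta-\delta\|^2+\frac{\sigma^2}{\tau^2}\|\beta\|^2+2H_D(\delta).
$$
Here and below, $\tau=0$ means that $\widehat\beta=0$. Minimizing over $\beta$ leaves $k\|Z-\delta\|^2+2H_D(\delta)$, and Moreau's decomposition gives
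$$
\widehat\theta_D=Z-\Pi_D(kZ).\tag{2.3}
$$
Ordinary lava corresponds to $D=\{u:\Omega^\circ(u)\le\lambda_1/2\}$.

**Theorem 2.1 (Generalized Lava Estimators Form a Complete Class).** *In model (2.2), let $\widehat\theta$ be nonexpansive, and let $D$ be the closed convex hull of its residuals $z-\widehat\theta(z)$, $z\in\mathbb R^p$. Then for every $\delta\in\mathbb R^p$,*
$$
\sup_{M\ge0}\mathrm R(M\delta,\widehat\theta_D)\le\sup_{M\ge0}\mathrm R(M\delta,\widehat\theta).
$$

The set $D$ does not depend on $\delta$. Hence $\widehat\theta_D$ has maximal risk no larger than that of $\widehat\theta$ over every cone.

### 2.3. The exact minimax risk

For the cones of Section 2.1, the best set $D$ is a ball of the dual norm.

**Theorem 2.2 (Exact Minimaxity of Lava).** *In model (2.2), for each cone $\mathcal S$ of Section 2.1,*
$$
\inf_{\widehat\theta\ \text{nonexpansive}}\ \sup_{\delta\in\mathcal S}\mathrm R(\delta,\widehat\theta)=\sigma^2\{(1-k)p+kd\}.
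$$
*The infimum is attained by lava with $\lambda_2=\sigma^2/\tau^2$ and $\lambda_1=2\sigma\sqrt k\,\lambda_0$.*

**Remark 2.1 (Uniqueness among coordinatewise rules).** Take the first cone, and a nonexpansive rule that subtracts $\psi_0(Z_j)$ from each $Z_j$. Let $\lambda=\sup|\psi_0|$ and $w_1\sim N(0,\sigma^2+\tau^2)$. Sending $s$ coordinates to infinity shows that the maximal risk is at least
$$
s(\sigma^2+\lambda^2)+(p-s)\big\{\sigma^2(1-k)+\mathrm E(kw_1-\psi_0(w_1))^2\big\}.
$$
This equals the minimax value only if $\lambda=\sigma\sqrt k\lambda_0$ and $\psi_0(z)$ is $kz$ truncated at $\pm\lambda$. Thus lava is the only minimax rule of this form. In particular, every lasso is strictly suboptimal when $\tau>0$. ∎

## 3. Minimaxity in the Regression Model

### 3.1. The model and the critical error

We work under the following condition.

**Condition R.** We observe $X$ and $Y=X\theta+U$, where $\theta=\beta+\delta$ and $\delta$ is a nonrandom element of one of the cones $\mathcal S$ of Section 2.1. The $n\times p$ matrix $X$ has i.i.d. $N(0,1)$ entries, $U\sim N(0,\sigma^2I_n)$, and $\beta\sim N(0,\tau^2I_p/n)$. These three are independent, and $\sigma>0$ and $\tau\ge0$ are fixed. As $n\to\infty$, $p/n\to\kappa\in(0,\infty)$ and $d/n\to\nu$.

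The excess error in predicting a new response is then $\|\widehat\theta-\theta\|^2$. For $\nu<1$, the positive solution of (1.3) is given by
$$
t_*^2=\frac{\sigma^2+(\kappa-1)\tau^2+\sqrt{\{\sigma^2+(\kappa-1)\tau^2\}^2+4(1-\nu)\sigma^2\tau^2}}{2(1-\nu)},
$$
and we put $\rho_*=(t_*^2-\sigma^2)^{1/2}$. For $\nu\ge1$ we put $t_*=\rho_*=\infty$. Since $\nu\le\kappa$, the left side of (1.3) is negative on $(0,t_*)$ in both cases. Equivalently,
$$
t^2-\sigma^2<t^2\,\frac{\kappa\tau^2+\nu t^2}{\tau^2+t^2}\qquad\text{for }0<t<t_*.\tag{3.1}
$$
The right side is the limit of the minimax risk in Theorem 2.2 when the two variances are $t^2/n$ and $\tau^2/n$.

### 3.2. The maximal error of lava

Suppose $\nu<1$. Let $t_n$ be $t_*$ computed with $(p/n,d/n)$ in place of $(\kappa,\nu)$. In (1.1), use the penalty levels
$$
\lambda_2=\frac{\sigma^2}{\tau^2},\qquad\lambda_1=\frac{2\sigma^2\lambda_0}{\sqrt{n(t_n^2+\tau^2)}}.\tag{3.2}
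$$

**Theorem 3.1 (Upper Bound for Lava).** *Under Condition R with $\nu<1$, and with the penalty levels (3.2), for every $\rho>\rho_*$,*
$$
\sup_{\delta\in\mathcal S}\mathrm P\big(\text{some lava solution has }\|\widehat\theta_{\rm lava}-\theta\|>\rho\big)\to0.
$$

The same pair of penalty levels serves for all sizes of the entries of $\delta$.

### 3.3. A lower bound for all convex methods

We call a function with values in $(-\infty,\infty]$ *quasiconvex* if its sublevel sets are closed and convex.

**Theorem 3.2 (No Convex Method Improves on Lava).** *Assume Condition R. For each $n$, let $\ell$ on $\mathbb R^n$ and $\mathrm{pen}$ on $\mathbb R^p$ be nonrandom quasiconvex functions. For every $0<\rho<\rho_*$ there is a sequence of signals $\delta\in\mathcal S$ for which the following holds with probability tending to one. For every $\vartheta$ with $\|\vartheta-\theta\|\le\rho$ there is a $\widetilde\vartheta$ with*
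$$
\|\widetilde\vartheta-\theta\|>\rho,\qquad\ell(Y-X\widetilde\vartheta)\le\ell(Y-X\vartheta),\qquad\mathrm{pen}(\widetilde\vartheta)\le\mathrm{pen}(\vartheta).
$$

**Remark 3.1 (The methods covered).** On this event, for all $\lambda>0$ at once, the solution set of
$$
\min_\vartheta\ \ell(Y-X\vartheta)+\lambda\,\mathrm{pen}(\vartheta)
$$
is empty or contains a point with error greater than $\rho$. A unique solution therefore has error greater than $\rho$, even if $\lambda$ is chosen with knowledge of $\theta$. The same holds for constrained programs, square-root programs and minimum-penalty interpolation. The functions $\ell$ and $\mathrm{pen}$ may depend on $(n,\mathcal S,\sigma,\tau)$. The conclusion cannot hold for every solution, because $\theta$ itself is a solution when both functions vanish. ∎

**Remark 3.2 (The phase transition).** The boundary $n=d$ is the known threshold for noiseless recovery by minimizing $\Omega$ (Amelunxen et al., 2014). Theorem 3.1 shows that a Gaussian dense part does not move this boundary. Theorem 3.2 shows that no convex method has bounded worst-case error beyond it. ∎

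### 3.4. Data-driven penalty levels

Set aside $\lceil\sqrt n\rceil$ observations, and let $n_1$ be the number that remain. On these, compute lava with the levels (3.2) for sample size $n_1$, using all trial values
$$
\sigma'\in\{1/n,2/n,\dots,n\},\qquad\tau'\in\{0,1/n,\dots,n\},
$$
and all $s'$ whose value of $d$ is below $n_1$. Let $\widehat\theta_{\rm val}$ be the candidate with the smallest sum of squared errors on the observations set aside.

**Corollary 3.1 (Adaptation).** *Under Condition R with $\nu<1$, for every $\rho>\rho_*$,*
$$
\sup_{\delta\in\mathcal S}\mathrm P(\|\widehat\theta_{\rm val}-\theta\|>\rho)\to0.
$$

## 4. Discussion

In the models studied here, the lava penalty solves the minimax problem over all convex regularizers. Three restrictions matter.

First, the dense part is Gaussian. We do not claim that lava is exactly minimax when $\beta$ ranges over a Euclidean ball.

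Second, the regression results concern an isotropic Gaussian design. The lower bound lets the data choose the balance between loss and penalty, but not the shape of either function.

Third, the comparison is with convex methods. Nonconvex rules can do better when $s$ is proportional to $p$; see Donoho, Johnstone and Montanari (2013). Our formulas give the benchmark that such a rule must beat.

## Appendix A. Proofs for Section 2

### A.1. A geometric lemma

The set $\mathcal A$ is compact and symmetric, and $\|a\|^2=s$ on it. The value $H_{\mathcal A}(u)$ is the sum of the $s$ largest absolute entries, group norms or singular values of $u$. Hence
$$
\|u\|/\sqrt p\le H_{\mathcal A}(u)\le\sqrt s\,\|u\|.\tag{A.1}
$$
For $a\in\mathcal A$ define the closed cone $\mathcal K_a=\{u:\Omega^\circ(u_\perp)\le\langle u,a\rangle/s\}$.

**Lemma A.1.**

1. *For every $\delta\in\mathcal S$ there is an $a\in\mathcal A$ such that every $v\in a+B_a$ satisfies $\Omega^\circ(v)\le1$ and $\langle v,\delta\rangle=\Omega(\delta)$.*
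2. *If $a\in\mathcal A$, $v\in T_a$ and $M>0$, then $\operatorname{dist}(Ma+v,\mathcal S)\le\|v\|^2/M$.*
3. *For all $a\in\mathcal A$ and $u\in\mathbb R^p$, $\operatorname{dist}(u,\mathcal K_a)\le\sqrt s\,\{H_{\mathcal A}(u)-\langle u,a\rangle\}$.*
4. *If $u\in\mathcal K_a$, $\lambda=\langle u,a\rangle/s$ and $x\in T_a^\perp$, then $\|x-u\|^2\ge s\lambda^2+\operatorname{dist}^2(x,\lambda B_a)$.*

*Proof.* Call a vector elementary if it is a signed coordinate vector, a unit vector within one group, or a rank-one matrix of norm one, respectively. The elements of $\mathcal A$ are the sums $a_1+\dots+a_s$ of elementary vectors on distinct coordinates, on distinct groups, or with mutually orthogonal row and column spaces.

(1) We can write $\delta=\sum_ic_ia_i$ with $c_i\ge0$ and $a=\sum_ia_i\in\mathcal A$. For $v\in a+B_a$ we have $\Omega^\circ(v)=1$ and $\langle v,\delta\rangle=\sum_ic_i=\Omega(\delta)$.

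(2) In the first two cases the distance is zero. In the third, write $v=Q_1B'+AQ_2'$ with $Q_1'A=0$, so that $\|A\|,\|B\|\le\|v\|$. The matrix $M(Q_1+A/M)(Q_2+B/M)'$ belongs to $\mathcal S$ and equals $Ma+v+AB'/M$.

(3) Let $\gamma=H_{\mathcal A}(u)-\langle u,a\rangle$. There is an elementary $e\in T_a^\perp$ with $\langle u,e\rangle=\Omega^\circ(u_\perp)$. Since $a-a_i+e\in\mathcal A$, we have $\langle u,e\rangle\le\langle u,a_i\rangle+\gamma$ for each $i$. Averaging over $i$ shows that $u+\gamma a\in\mathcal K_a$.

(4) We have $\|u_T\|^2\ge\langle u,a\rangle^2/s=s\lambda^2$ and $u_\perp\in\lambda B_a$. ∎

### A.2. Proof of Theorem 2.1

Let $\psi(z)=z-\widehat\theta(z)$ and $w=\beta+\epsilon$. The vector $\epsilon-kw$ is independent of $w$ and has covariance $\sigma^2(1-k)I_p$. Therefore
$$
\mathrm R(\delta,\widehat\theta)=\sigma^2(1-k)p+\mathrm E\|kw-\psi(\delta+w)\|^2,\qquad kw\sim N(0,\sigma^2kI_p).\tag{A.2}
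$$
Let $F=\{u\in D:\langle u,\delta\rangle=H_D(\delta)\}$, which may be empty.

Since $\widehat\theta$ is nonexpansive, $\psi$ is monotone. Thus for every $z$,
$$
\langle\psi(M\delta+w)-\psi(z),\ \delta+(w-z)/M\rangle\ge0.
$$
Every limit point $u$ of $\psi(M\delta+w)$ as $M\to\infty$ therefore satisfies $\langle u,\delta\rangle\ge\langle\psi(z),\delta\rangle$ for all $z$, and so lies in $F$. Consequently,
$$
\liminf_{M\to\infty}\|x-\psi(M\delta+w)\|\ge\operatorname{dist}(x,F)\qquad\text{for all }x,w.\tag{A.3}
$$
By Fatou's lemma,
$$
\sup_M\mathrm R(M\delta,\widehat\theta)\ge\sigma^2(1-k)p+\mathrm E\operatorname{dist}^2(kw,F).
$$

For the upper bound we argue as in Oymak and Hassibi (2016). Let $u=\Pi_D(kM\delta+kw)$ and $v\in F$. Then $\langle kM\delta+kw-u,v-u\rangle\le0$ and $\langle\delta,v-u\rangle\ge0$. Hence $\langle kw-u,v-u\rangle\le0$, which implies $\|kw-u\|\le\|kw-v\|$. By (2.3) and (A.2),
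$$
\mathrm R(M\delta,\widehat\theta_D)\le\sigma^2(1-k)p+\mathrm E\operatorname{dist}^2(kw,F)\qquad\text{for all }M\ge0.\tag{A.4}
$$
This proves the theorem. ∎

### A.3. Proof of Theorem 2.2

For the stated lava estimator and $\delta\in\mathcal S$, Lemma A.1(1) gives $F\supset\sigma\sqrt k\lambda_0(a+B_a)$ for some $a$. The upper bound follows from (A.4) and (2.1).

For the lower bound, Theorem 2.1 lets us restrict attention to the estimators $\widehat\theta_D$. After rescaling in (A.2), it suffices to show that for every nonempty closed convex $D$,
$$
\sup_{\delta\in\mathcal S}r(\delta)\ge d,\qquad\text{where }r(\delta)=\mathrm E\|G-\Pi_D(\delta+G)\|^2.
$$
The map $\Pi_D$ is monotone and has range $D$, so (A.3) applies to it.

If $H_D(a)=\infty$ for some $a\in\mathcal A$, then (A.3) gives $r(Ma)\to\infty$. Otherwise $H_D$ is finite on a symmetric spanning set, so $D$ is compact. Choose $a$ to maximize $H_D$ over $\mathcal A$. Put $\lambda=H_D(a)/s\ge0$ and $F=\{u\in D:\langle u,a\rangle=s\lambda\}$. For $u\in F$ and $\widetilde a\in\mathcal A$,
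$$
\langle u,\widetilde a\rangle\le H_D(\widetilde a)\le H_D(a)=\langle u,a\rangle.
$$
Thus $F\subset\mathcal K_a$ by Lemma A.1(3).

Let $V$ be a centered Gaussian vector in $T_a$, independent of $G$, with variance $A^2$ in each direction. Since $\sqrt r$ is 1-Lipschitz, Lemma A.1(2) gives
$$
\sup_{\mathcal S}r\ge\liminf_{M\to\infty}\mathrm E\,r(Ma+V).
$$
With $w=V+G$, let $\bar G=\mathrm E[G\mid w]=G_\perp+w_T/(1+A^2)$. Then
$$
\mathrm E\,r(Ma+V)=\frac{A^2}{1+A^2}\dim T_a+\mathrm E\|\bar G-\Pi_D(Ma+w)\|^2.
$$
Let $M\to\infty$, using (A.3) and Fatou's lemma. Then let $A\to\infty$, so that $\mathrm E\|\bar G-G_\perp\|^2\to0$. By Lemma A.1(4),
$$
\sup_{\mathcal S}r\ge\dim T_a+\mathrm E\operatorname{dist}^2(G_\perp,F)\ge d(\lambda)\ge d.\qquad∎
$$

## Appendix B. Proofs for Section 3

Throughout, $z\sim N(0,I_p/n)$ and $g\sim N(0,I_n)$ are independent of each other and of all other variables. "With high probability" means with probability tending to one.

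### B.1. Two tools

The first is the Gaussian min-max theorem of Gordon (1988), in the form given by Thrampoulidis, Oymak and Hassibi (2015).

**Lemma B.1.** *Let $X$ have i.i.d. $N(0,1)$ entries. Let $S_1\subset\mathbb R^p$ and $S_2\subset\mathbb R^n$ be nonempty and compact, and let $\Psi$ be continuous on $S_1\times S_2$. Put*
$$
\Phi=\min_{h\in S_1}\max_{v\in S_2}\Big\{-\frac{v'Xh}{\sqrt n}+\Psi(h,v)\Big\},
$$
$$
\widetilde\Phi=\min_{h\in S_1}\max_{v\in S_2}\Big\{\frac{\|h\|\,v'g}{\sqrt n}-\|v\|\langle z,h\rangle+\Psi(h,v)\Big\}.
$$
*Then $\mathrm P(\Phi<c)\le2\mathrm P(\widetilde\Phi\le c)$ for every $c$. If both sets are convex and $\Psi$ is convex in $h$ and concave in $v$, then also $\mathrm P(\Phi>c)\le2\mathrm P(\widetilde\Phi\ge c)$.*

The second is the usual *bracketing argument*. Let $F_n$ be random monotone functions on a compact interval. Let $f_n$ be nonrandom, continuous, uniformly bounded, and monotone in the same direction. If $\sup_x\mathrm P(|F_n(x)-f_n(x)|>\varepsilon)\to0$ for each $\varepsilon>0$, then $\sup_x|F_n(x)-f_n(x)|=o_P(1)$. Indeed, it is enough to check a bounded number of points between which $f_n$ changes by at most $\varepsilon$.

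### B.2. Proof of Theorem 3.1

By scaling, take $\sigma=1$. Fix any sequence $\delta\in\mathcal S$. Put $q_n=(t_n^2+\tau^2)^{1/2}$ and $D=\{u:\Omega^\circ(u)\le\lambda_0/(q_n\sqrt n)\}$. Half the lava penalty, minimized over the splits of $\vartheta$, is
$$
f(\vartheta)=\max_{u\in D}\{\langle u,\vartheta\rangle-\tau^2\|u\|^2/2\}.
$$
This function is convex, Lipschitz and nonnegative. It vanishes only at zero and grows linearly. The error of any lava solution minimizes
$$
Q(h)=\frac1{2n}\|U-Xh\|^2+f(\theta+h).
$$

**Step 1. A population problem.** We use a device of Celentano, Montanari and Wei (2023). Over square-integrable functions $h$ of $(z,\beta)$, minimize
$$
\tfrac12\Big(\sqrt{1+\mathrm E\|h\|^2}-\mathrm E\langle z,h\rangle\Big)_+^2+\mathrm Ef(\theta+h).
$$
The functional is convex and continuous. On a sublevel set, $\mathrm E\|h\|$ is bounded because of the second term. Truncating $z$ at a large level $R$ gives
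$$
\mathrm E\langle z,h\rangle\le R\,\mathrm E\|h\|+\tfrac12(\mathrm E\|h\|^2)^{1/2},
$$
so the first term then bounds $\mathrm E\|h\|^2$. Hence a minimizer $h_0$ exists.

Put $t=(1+\mathrm E\|h_0\|^2)^{1/2}$ and $b=(t-\mathrm E\langle z,h_0\rangle)_+$. The first-order condition is
$$
u:=b(z-h_0/t)\in\partial f(\theta+h_0)\quad\text{almost surely}.\tag{B.1}
$$
If $b=0$, then $h_0=-\theta$ is independent of $z$, which gives $b=t>0$. This contradiction shows that $b>0$.

Define
$$
x=b/t,\qquad q=(t^2+\tau^2)^{1/2},\qquad\xi=(tz+\beta)/q,\qquad\Delta=q\xi-(x^{-1}+\tau^2)u.
$$
Then $\xi\sim N(0,I_p/n)$, $\mathrm E[z\mid\xi]=t\xi/q$, and $h_0=tz-u/x$. Since $\theta+h_0-\tau^2u=\delta+\Delta$, condition (B.1) says that $u\in D$ and
$$
\langle\delta+\Delta,v-u\rangle\le0\qquad\text{for all }v\in D.\tag{B.2}
$$
That is, $u=\Pi_D\{(\delta+q\xi)/(x^{-1}+\tau^2)\}$. In particular, $u$ is a monotone function of $\xi$, so $\mathrm E\langle\xi,u\rangle\ge0$.

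**Step 2. Bounds on $t$ and $b$.** Let $m=p/n-1$. Substituting $h_0=tz-u/x$ in the definitions of $b$ and $t$ gives
$$
\mathrm E\langle\xi,u\rangle=qx(x+m),\qquad\mathrm E\|u\|^2=x^2\{t^2(m+2x)-1\}.
$$
Thus $x+m\ge0$. Put
$$
\alpha(x)=1-x-\tau^2x(x+m),\qquad J=-\alpha'(x)=1+\tau^2(m+2x)\ge1,\qquad\zeta=t^2x-1.
$$
Using $(1+\tau^2x)t^2=q^2+\tau^2\zeta$, we find
$$
\mathrm E\langle\xi,\Delta\rangle=q\alpha(x),\qquad\mathrm E\langle u,\Delta\rangle=-x\zeta J,\qquad\mathrm E\|\Delta\|^2=q^2\alpha(x)+(1+\tau^2x)\zeta J.\tag{B.3}
$$
The equation that defines $t_n$ is $\alpha(t_n^{-2})=d/n$. Since $\alpha$ is concave,
$$
d/n\le\alpha(x)+J(x-t_n^{-2}).\tag{B.4}
$$

Take $a$ from Lemma A.1(1). Let $\xi-e$ be the projection of $\xi$ onto $\lambda_0(a+B_a)/\sqrt n$, so that $\mathrm E\|e\|^2=d/n$. The vector $v=(\xi-e)/q_n$ maximizes $\langle\cdot,\delta\rangle$ over $D$. Hence (B.2) implies $\langle u-v,\Delta\rangle\ge0$. By (B.3) and (B.4),
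$$
\begin{aligned}
0&\le q_n\mathrm E\langle u,\Delta\rangle-\mathrm E\langle\xi,\Delta\rangle+\frac q2\mathrm E\|e\|^2+\frac1{2q}\mathrm E\|\Delta\|^2\\
&\le J\Big\{-q_nx\zeta+\frac q2(x-t_n^{-2})+\frac{(1+\tau^2x)\zeta}{2q}\Big\}.
\end{aligned}
$$
Multiplying by $-t^2/J$ yields
$$
P(\zeta):=\Big(q_n-\frac{\tau^2}{2q}\Big)\zeta^2-(q-q_n)\zeta+\frac q2\Big(\frac{t^2}{t_n^2}-1\Big)\le0.\tag{B.5}
$$

The leading coefficient of the quadratic $P$ lies in $[q_n/2,q_n]$. If $t>t_n$, then $q>q_n\ge t_n$, and
$$
P(\zeta)\ge-\frac{(q-q_n)^2}{2q_n}+\frac{q(q^2-q_n^2)}{2q_n^2}>0.
$$
This contradicts (B.5). Hence $t\le t_n$ and $q\le q_n$.

It follows that
$$
P(-1)=2q_n-\frac{\tau^2}{2q}-\frac{3q}2+\frac{qt^2}{2t_n^2}\ge\frac1{2t_n^2},
$$
while $|P'|\le3q_n$ on $[-1,0]$. Since $\zeta>-1$, (B.5) forces $tb=1+\zeta\ge1/(6q_nt_n^2)$. Also $b\le t(1+\sqrt{p/n})$. Thus $b$ is bounded away from zero and infinity.

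**Step 3. Comparison.** By (B.1), $\theta+h_0$ is the proximal map of $f/x$ evaluated at $\theta+tz$. So $h_0$ is an $O(n^{-1/2})$-Lipschitz function of standard Gaussian variables. The Gaussian Poincaré inequality, applied to $\|h_0\|$, $\|z\|$ and $\|h_0+z\|$, gives
$$
\|h_0\|^2=t^2-1+o_P(1),\qquad\langle z,h_0\rangle=t-b+o_P(1).
$$
In particular, $\|h_0\|\le\rho_*+o_P(1)$. Define
$$
Q_1(h)=\tfrac12\big(\sqrt{1+\|h\|^2}-\langle z,h\rangle\big)_+^2+f(\theta+h),
$$
$$
Q_0(h)=b\big(\sqrt{1+\|h\|^2}-\langle z,h\rangle\big)-\tfrac12b^2+f(\theta+h).
$$
Then $Q_0\le Q_1$ and $Q_1(h_0)=Q_0(h_0)+o_P(1)$.

On the ball $\|h\|\le\rho$, the function $Q_0$ is strongly convex with modulus $b(1+\rho^2)^{-3/2}$. By (B.1), it has a subgradient of norm $o_P(1)$ at $h_0$. Its minimum over the ball is $b\rho$-Lipschitz in $z$, and so equals its conditional mean $\mu(\beta)$ up to $o_P(1)$. Therefore, for a constant $c>0$,
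$$
\min_{\|h\|\le\rho}Q_1(h)\le\mu(\beta)+o_P(1),\qquad\min_{\|h\|=\rho}Q_1(h)\ge\mu(\beta)+c-o_P(1).\tag{B.6}
$$

Apply Lemma B.1 conditionally on $(\beta,U)$, with
$$
\Psi(h,v)=v'U/\sqrt n-\|v\|^2/2+f(\theta+h)
$$
and with $S_2$ a ball of large fixed radius. With high probability this radius is not binding in either problem for any $\|h\|\le\rho$. The two inner maxima are then $Q(h)$ and
$$
\tfrac12\big(n^{-1/2}\big\|U+\|h\|g\big\|-\langle z,h\rangle\big)_+^2+f(\theta+h)=Q_1(h)+o_P(1),
$$
uniformly on the ball.

Take $S_1$ to be the ball and then the sphere. By (B.6), with high probability the minimum of $Q$ over the sphere exceeds its minimum over the ball. Since $Q$ is convex, all its minimizers lie in the ball. ∎

### B.3. Proof of Theorem 3.2

Fix $\rho<\rho_1<\rho_2<\rho_*$. Write $t(r)=(\sigma^2+r^2)^{1/2}$ and $t=t(\rho_2)<t_*$. By strict convexity of $t(\cdot)$, there is a $c_0>0$ such that
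$$
t-t(r)-\rho_2(\rho_2-r)/t\le-c_0\qquad\text{for }0\le r\le\rho_1.\tag{B.7}
$$
Put $\varepsilon=c_0/8$, and fix a grid $0=r_0<\dots<r_N=\rho_1$ of mesh at most $\varepsilon$.

**Step 1. A difficult signal.** Let $M=n^4$ and $K=(M-n^2)\operatorname{conv}\mathcal A$. Suppose that a nonempty sublevel set $C$ of $\mathrm{pen}$ does not contain $K$. By separation, $H_C(u)<(M-n^2)H_{\mathcal A}(u)$ for some unit vector $u$. By (A.1), the compact set
$$
\{a\in\mathcal A:\operatorname{dist}(Ma,C)\ge n^2/\sqrt p\}
$$
is then nonempty. As $C$ varies these sets are nested, so they have a common point $a$. If there is no such $C$, take any $a\in\mathcal A$. In either case, *every sublevel set of the penalty either contains $K$ or is at distance at least $n^2/\sqrt p$ from $Ma$.*

Let $V$ be an independent standard Gaussian vector in $T_a$. Until Step 7 we take
$$
\theta=Ma+V+\beta,\qquad Y=X\theta+U.
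$$
Since $\|V+\beta\|=O_P(\sqrt n)$, three things hold with high probability:

- Every sublevel set within distance $\rho_1$ of $\theta$ contains $K$.
- The set $K$ is farther than $\rho_2$ from $\theta$.
- The centered ball $K^+$ of radius $M\sqrt s+n$ contains the ball of radius $\rho_2$ about $\theta$.

We work on this event whenever we condition on $\theta$.

**Step 2. Two continuous chains.** Intersect with $K^+$ those sublevel sets of $\mathrm{pen}$ that contain $K$, including the level $+\infty$. Extend this family to a maximal chain $\mathcal C$, under inclusion, of compact convex sets between $K$ and $K^+$. Likewise, intersect the sublevel sets of $\ell$ with the centered ball of radius $n$ in $\mathbb R^n$. Extend the nonempty intersections to a maximal chain $\mathcal L$ of nonempty compact convex subsets of that ball. Both chains are nonrandom. Their smallest members are $K$ and a single point, respectively.

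Each chain is an arc in the Hausdorff metric; compare Manselli and Pucci (1991). Indeed, a limit of members is comparable with every member, so the chain is closed and hence compact. Mean width is continuous and strictly increasing on it. Its range has no gap, because the Minkowski average of two distinct nested sets lies strictly between them.

**Step 3. A denoising bound along the chain.** We claim that with high probability
$$
\|\Pi_C(\theta+tz)-\theta\|\ge\rho_2\qquad\text{for all }C\in\mathcal C.\tag{B.8}
$$
Let $w=V+\beta+tz$, $y=Ma+w$ and $\psi_C=y-\Pi_C(y)$. The vector in (B.8) is $tz-\psi_C$. Since $\|z\|^2\to\kappa$ in probability, we need only consider the sets with $\|\psi_C\|\le R$, for a large constant $R$.

Because $K\subset C$,
$$
(M-n^2)H_{\mathcal A}(\psi_C)\le\langle\psi_C,\Pi_C(y)\rangle\le\langle\psi_C,y\rangle=M\langle\psi_C,a\rangle+\langle\psi_C,w\rangle.
$$
Lemma A.1(3) and (A.1) therefore give
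$$
\operatorname{dist}(\psi_C,\mathcal K_a)\le R\big(s/n^2+\sqrt s\,\|w\|/n^4\big)=o_P(1).\tag{B.9}
$$

In this step put $k=t^2/(t^2+\tau^2)$ and $k_1=t^2/(t^2+\tau^2+n)$. Then $tz=\bar w+e$, where $\bar w=kw_\perp+k_1w_T$ and $e$ is centered Gaussian and independent of $w$. The variance of $e$ is $t^2(1-k_1)/n$ along $T_a$ and $t^2(1-k)/n$ along $T_a^\perp$. Hence
$$
\|e\|^2=t^2\{(1-k)p+k\dim T_a\}/n+o_P(1),\qquad\|k_1w_T\|=o_P(1).\tag{B.10}
$$

For $C\subset C'$, the projection inequality gives
$$
\|\psi_C-\psi_{C'}\|^2\le\|\psi_C\|^2-\|\psi_{C'}\|^2.
$$
So for every $\eta>0$, the vectors $\psi_C$ under consideration have an $\eta$-net of at most $1+R^2/\eta^2$ points, determined by $w$. Conditioning on $w$ and then letting $\eta\to0$ shows that
$$
\sup_C|\langle e,\bar w-\psi_C\rangle|=o_P(1).\tag{B.11}
$$

Finally, $kw_\perp$ has the law of $t\sqrt{k/n}\,G_\perp$. The quantity $\operatorname{dist}(G_\perp,\lambda B_a)$ is 1-Lipschitz in $G$ and monotone in $\lambda\in[0,\infty]$. The bracketing argument and Lemma A.1(4) give
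$$
\frac1n\operatorname{dist}^2(G_\perp,\mathcal K_a)\ge\frac1n\inf_{\lambda\ge0}\big\{s\lambda^2+\operatorname{dist}^2(G_\perp,\lambda B_a)\big\}\ge\frac{d-\dim T_a}n-o_P(1).
$$
Combining this with (B.9)–(B.11), we obtain, uniformly over the sets considered,
$$
\|tz-\psi_C\|^2=\|e\|^2+\|\bar w-\psi_C\|^2+o_P(1)\ge t^2\{(1-k)\kappa+k\nu\}-o_P(1).
$$
By (3.1), the constant on the right exceeds $t^2-\sigma^2=\rho_2^2$. This proves (B.8).

**Step 4. Widths.** For $r>0$ and $C\in\mathcal C$ with $\operatorname{dist}(\theta,C)\le r$, define
$$
W_C(r)=\max\{\langle z,h\rangle:\theta+h\in C,\ \|h\|\le r\},\qquad\overline W_C(r)=\mathrm E[W_C(r)\mid\theta].
$$
For fixed $r\le\rho_2$, these sets $C$ form a closed subarc of $\mathcal C$ that excludes $K$. Its smallest member therefore meets the ball of radius $r$ about $\theta$ in a single point, and $\overline W_C(r)=0$ there.

The intersection of $C$ with the ball varies continuously along the subarc. It is always upper semicontinuous, and it is lower semicontinuous both when $C$ meets the open ball and when the intersection is one point. Hence $\overline W_C(r)$ is continuous and nondecreasing in $C$, with values in $[0,r\sqrt{p/n}]$. Since $W_C(r)$ is $r$-Lipschitz in $z$, bracketing gives
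$$
\sup_C|W_C(r)-\overline W_C(r)|=o_P(1).
$$

Let $h_1$ attain $W_C(r_j)$, where $j\ge1$. By (B.8), the segment from $h_1$ to $\Pi_C(\theta+tz)-\theta$ contains a point $h_2$ of norm $\rho_2$. The distance to $tz$ is nonincreasing along this segment, so $\langle tz-h_2,h_2-h_1\rangle\ge0$. It follows that $\langle z,h_2-h_1\rangle\ge\rho_2(\rho_2-r_j)/t$. Thus, with high probability, whenever $\overline W_C(r_j)$ is defined,
$$
\overline W_C(\rho_2)-\overline W_C(r_j)\ge\rho_2(\rho_2-r_j)/t-\varepsilon.\tag{B.12}
$$

**Step 5. Feasibility.** For $L\in\mathcal L$, define the signed distance and its normalized mean by
$$
\mathrm{sd}_L(y)=\max_{\|v\|=1}\{v'y-H_L(v)\},\qquad\varphi_L(r)=n^{-1/2}\,\mathrm E\,\mathrm{sd}_L(t(r)g).
$$
The function $\mathrm{sd}_L$ is convex and 1-Lipschitz. Since $g$ is symmetric and $\mathrm E\|g\|\le\sqrt n$,
$$
0\le\varphi_L(r')-\varphi_L(r)\le t(r')-t(r)\le r'-r\qquad\text{for }r\le r'.\tag{B.13}
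$$
Also, $\varphi_L(r)$ is continuous and nonincreasing in $L$, and it is nonnegative when $L$ is a point. Gaussian concentration on a fine grid of radii gives
$$
\sup_{r\le\rho_2}\big|n^{-1/2}\mathrm{sd}_L(U+rg)-\varphi_L(r)\big|=o_P(1),
$$
with probability bounds that do not depend on $L$.

Call $h$ *feasible* for $(C,L)$ if $\theta+h\in C$ and $U-Xh\in L$. We claim that with high probability the following hold for all $(C,L)\in\mathcal C\times\mathcal L$ and all $1\le j\le N$.

- **(F1)** If some feasible $h$ has $r_{j-1}\le\|h\|\le r_j$, then $\varphi_L(r_{j-1})\le\overline W_C(r_j)+\varepsilon$.
- **(F2)** If $\overline W_C(\rho_2)$ is defined and $\varphi_L(\rho_2)\le\overline W_C(\rho_2)-\varepsilon$, then some $h$ is feasible.

Condition on $\theta$, and first consider one pair, with $\varepsilon/2$ in place of $\varepsilon$. Apply Lemma B.1 conditionally on $U$, with $S_2$ the unit ball and $\Psi(h,v)=\{v'U-H_L(v)\}/\sqrt n$. Then
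$$
\Phi=\min_{h\in S_1}\frac{\operatorname{dist}(U-Xh,L)}{\sqrt n},\qquad\widetilde\Phi=\min_{h\in S_1}\Big(\frac{\mathrm{sd}_L(U+\|h\|g)}{\sqrt n}-\langle z,h\rangle\Big)_+.
$$
For (F1), let $S_1$ be the part of $C-\theta$ in the shell $r_{j-1}\le\|h\|\le r_j$, which we may assume nonempty. If $\varphi_L(r_{j-1})\ge\overline W_C(r_j)+\varepsilon/2$, then $\widetilde\Phi>\varepsilon/4$ with high probability. Hence $\Phi>0$ with high probability.

For (F2), let $S_1$ be the part of $C-\theta$ in the ball of radius $\rho_2$, which is convex. If $\varphi_L(\rho_2)\le\overline W_C(\rho_2)-\varepsilon/2$, then $\widetilde\Phi=0$ with high probability. Letting $c\downarrow0$ in Lemma B.1 gives $\mathrm P(\Phi>0)\le2\mathrm P(\widetilde\Phi>0)\to0$. All these bounds are uniform in $\theta$ and in the pair.

To cover all pairs, let $\omega$ range over the multiples of $\varepsilon/2$ in $[0,\rho_2\sqrt{p/n}+\varepsilon]$. For each $j$ and $\omega$, apply the first bound to the largest $C$ with $\overline W_C(r_j)\le\omega$ and the largest $L$ with $\varphi_L(r_{j-1})\ge\omega+\varepsilon/2$, when these exist. Every pair with $\varphi_L(r_{j-1})>\overline W_C(r_j)+\varepsilon$ is contained in one of these pairs.

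Similarly, apply the second bound to the smallest $C$ with $\overline W_C(\rho_2)\ge\omega$ and the smallest $L$ with $\varphi_L(\rho_2)\le\omega-\varepsilon/2$. Every pair that satisfies the hypothesis of (F2) contains one of these pairs. Feasibility is preserved when the sets are enlarged, and the number of pairs used is bounded. This proves the claim.

**Step 6. Shrinking the two sets.** Put $\Gamma(C,L)=\varphi_L(\rho_2)-\overline W_C(\rho_2)$. Suppose that $(C,L)$ has a feasible $h$ with $\|h\|\le\rho_1$. By (F1) and (B.13), $\varphi_L(r_j)\le\overline W_C(r_j)+2\varepsilon$ for some $j\ge1$. Then (B.12), (B.13) and (B.7) give
$$
\Gamma(C,L)\le t-t(r_j)-\rho_2(\rho_2-r_j)/t+3\varepsilon\le-5c_0/8.\tag{B.14}
$$

Now let $\|\vartheta-\theta\|\le\rho_1$. With high probability $\|Y-X\vartheta\|\le n$ for all such $\vartheta$. By Steps 1 and 2, the sublevel sets at the levels $\mathrm{pen}(\vartheta)$ and $\ell(Y-X\vartheta)$ give a pair $(C,L)\in\mathcal C\times\mathcal L$ for which $\vartheta-\theta$ is feasible. So (B.14) holds for this pair.

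Shrink $L$ along its chain to a point. Then shrink $C$ until it just touches the ball of radius $\rho_2$ about $\theta$. The value of $\Gamma$ changes continuously and ends at a nonnegative number. Hence there are members $C'\subset C$ and $L'\subset L$ with $\Gamma(C',L')=-c_0/2$.

By (F2), this pair has a feasible $h$. By (B.14), that $h$ must have $\|h\|>\rho_1$. The point $\widetilde\vartheta=\theta+h$ has loss and penalty no larger than those of $\vartheta$.

**Step 7. A nonrandom signal in $\mathcal S$.** By Lemma A.1(2), we can replace $Ma+V$ by a point $\delta(V)\in\mathcal S$ at distance $O_P(n^{-3})$. Given $(X,\beta,V)$, this changes the law of $Y$ by $o_P(1)$ in total variation. With high probability, the ball of radius $\rho$ about $\delta(V)+\beta$ lies inside the ball of radius $\rho_1$ about $Ma+V+\beta$. The conclusion of the theorem thus holds with high probability for the random signal $\delta(V)$. By averaging, it holds for a suitable fixed value of $V$ at each $n$. ∎

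### B.4. Proof of Corollary 3.1

The proof of Theorem 3.1 is unchanged if $\sigma$ and $\tau$ are replaced by sequences that converge to them. For the training sample, the dense parameter is $\tau_1=\tau\sqrt{n_1/n}$. The grid contains a pair $(\sigma',\tau')$ within $1/n$ of $(\sigma,\tau_1)$ in each coordinate, with $\tau'=0$ if $\tau=0$.

The laws of $\beta$ and the training errors under these two pairs have Kullback–Leibler divergence $O(1/n)$. Hence the candidate indexed by $(\sigma',\tau',s)$ has error at most $\rho_*+o_P(1)$, uniformly in $\delta$.

Given $\beta$ and the training sample, the validation sum of squares of a candidate $\widehat\theta$ is distributed as
$$
(\sigma^2+\|\widehat\theta-\theta\|^2)\,\chi^2_{\lceil\sqrt n\rceil}.
$$
There are polynomially many candidates. By a union bound, all these chi-squared variables equal $\lceil\sqrt n\rceil(1+o_P(1))$ simultaneously. The selected candidate therefore has error at most $\rho_*+o_P(1)$. ∎

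## References

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* **3**.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *The Annals of Statistics* **50**.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *The Annals of Statistics* **51**.

Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *Journal of Machine Learning Research* **21**.

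Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *The Annals of Statistics* **45**. arXiv:1502.03155.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22**.

Donoho, D. L. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. *The Annals of Statistics* **42**.

Donoho, D. L., Johnstone, I. M. and Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Transactions on Information Theory* **59**.

Donoho, D. L., Maleki, A. and Montanari, A. (2011). The noise-sensitivity phase transition in compressed sensing. *IEEE Transactions on Information Theory* **57**.

Donoho, D. L. and Montanari, A. (2015). Variance breakdown of Huber (M)-estimators: $n/p\to m\in(1,\infty)$. arXiv:1503.02106.

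Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *Journal of the American Statistical Association* **66**.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317. Springer.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics* **35**.

Manselli, P. and Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata* **38**.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics* **16**.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. In *Proceedings of the 28th Conference on Learning Theory*.

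Thrampoulidis, C., Panahi, A. and Hassibi, B. (2015). Asymptotically exact error analysis for the generalized $\ell_2^2$-LASSO. In *IEEE International Symposium on Information Theory*.

Traonmilin, Y., Gribonval, R. and Vaiter, S. (2024). A theory of optimal convex regularization for low-dimensional recovery. *Information and Inference* **13**.

Wang, S., Weng, H. and Maleki, A. (2022). Does SLOPE outperform bridge regression? *Information and Inference* **11**.
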